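# A short convergence proof for the Niebling–Eichfelder branch-and-bound algorithm in nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch-and-bound algorithm of Niebling and Eichfelder treats multiobjective problems with twice continuously differentiable objectives on a box, possibly with smooth convex constraints. Their main result states that, for $\varepsilon,\delta>0$ and exactly solved subproblems, the algorithm stops after finitely many steps with an $(\varepsilon,\delta)$-efficient set. We give a short, self-contained proof for the unchanged algorithm. The verdict of a discarding test depends on a single number, and a point of the final search region bounds this number in every test of a corresponding box. This one estimate yields both the $\varepsilon$-efficiency of the output and the covering of the efficient set. The proof also shows that the output points are $\frac58\varepsilon$-efficient and that all weakly efficient points are covered.

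**Key words.** multiobjective optimization, global optimization, branch-and-bound algorithm, search region, local upper bounds

**AMS subject classifications.** 90C26, 90C29, 90C30

## 1. Introduction

When the objectives of a multiobjective optimization problem are nonconvex, local methods can miss globally efficient points. Branch-and-bound methods avoid this by subdividing the feasible set and removing a part only when bounds show that it contains no efficient point. For two objectives such a method was given by Fernández and Tóth [5].

Niebling and Eichfelder [8] designed an algorithm for any number of smooth objectives. It uses the convex underestimators of the αBB method [7], cuts of Benson type [1], and local upper bounds [6]. They proved that it terminates [8, Lemmas 4.1–4.3] and returns an $(\varepsilon,\delta)$-efficient set [8, Theorem 4.12]. Their proof rests on thirteen lemmas, three auxiliary theorems, and the external stability of the nondominated set. One source of its length is that a box is tested against the local upper bounds available at the time, whereas the output is judged against the final ones.

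Later work has concentrated on enclosures of the nondominated set. Eichfelder, Kirst, Meng, and Stein [3] introduced the width of an enclosure and used it to certify approximate optimality in a general branch-and-bound framework. Related results can be found in [4], in the survey [2], and in the recent theory of Warnow [9]. These are guarantees in the image space. Wu and Yang [10] prove $\varepsilon$-efficiency for a different branch-and-bound algorithm. We are not aware of a later proof of the theorem of [8] itself.

In the proof below, local upper bounds from different iterations are never compared. We argue with the open search region that they describe, which can only shrink. A point of the final search region was therefore present during every earlier test, and this bounds the outcome of that test (Lemma 4.1). Both parts of $(\varepsilon,\delta)$-efficiency follow by applying this bound to a point $f(x)+se$, once with $s=\varepsilon/2$ and once with $s\uparrow0$.

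The ingredients are known, and our contribution is the shorter route through them. The search region and its update come from [6]. Moving a point slightly downwards into the search region is a standard device; see Klamroth's argument in [8, Lemma 3.4] and the proof of [9, Lemma 2.15]. Our test value is, up to sign, a width in the sense of [3] taken for a single box. The termination argument is a condensed form of the one in [8]. No result from these papers is assumed in the proofs.

Section 2 fixes the notation. Section 3 states the algorithm and determines what its tests decide. Termination and correctness are proved in section 4, and section 5 compares the argument with the original one.

## 2. Basics and notation

Inequalities between vectors, strict or not, are meant componentwise, and $e=(1,\dots,1)^T\in\mathbb R^m$. The width of a box $X=[\underline x,\overline x]$ is its Euclidean diameter $\omega(X)=\|\overline x-\underline x\|$. We consider

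$$\min_{x\in M} f(x),\qquad M:=\{x\in X^0\mid g_r(x)\le0,\ r=1,\dots,\ell\}\ne\emptyset, \tag{MOP}$$

where $X^0\subseteq\mathbb R^n$ is a box, $f\colon\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, and the $g_r$ are convex and continuously differentiable. The proofs in [8] are written for $M=X^0$, and the changes for constraints are described in [8, section 5]. We treat both cases at once.

A vector $y$ *dominates* $y'$ if $y\le y'$ and $y\ne y'$. A point $x^*\in M$ is *efficient* if no element of $f(M)$ dominates $f(x^*)$. It is *weakly efficient* if no $x\in M$ satisfies $f(x)<f(x^*)$. Efficient points are weakly efficient.

**Definition 2.1** (see [8]). Let $\varepsilon,\delta>0$.

(i) A point $\bar x\in M$ is *$\varepsilon$-efficient* if no element of $f(M)$ dominates $f(\bar x)-\varepsilon e$.

(ii) A set $\mathcal A\subseteq M$ is *$(\varepsilon,\delta)$-efficient* if it consists of $\varepsilon$-efficient points and every efficient point is at distance at most $\delta$ from some point of $\mathcal A$.

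Fix $\alpha\ge0$ such that each $f_j+\frac\alpha2\|\cdot\|^2$ is convex on $X^0$. On a box $X=[\underline x,\overline x]\subseteq X^0$ the αBB underestimator

$$f^X(x):=f(x)-\frac\alpha2\sum_{i=1}^n(x_i-\underline x_i)(\overline x_i-x_i)\,e$$

has convex components. The $i$th summand lies between $0$ and $\frac14(\overline x_i-\underline x_i)^2$, so

$$f^X(x)\le f(x)\le f^X(x)+\frac\alpha8\,\omega(X)^2e\qquad\text{for all }x\in X. \tag{1}$$

As in [8], all subproblems are assumed to be solved exactly.

## 3. The branch-and-bound algorithm

### 3.1. Upper bounds and the search region

The algorithm keeps a finite list $\mathcal N\subseteq f(M)$, which is empty at the start. An *update* with $q\in f(M)$ does nothing if a member of $\mathcal N$ dominates $q$. Otherwise it inserts $q$ and deletes the members dominated by $q$. Thus no member of $\mathcal N$ ever dominates another.

Let $\hat Z$ be a box with $f(M)\subseteq\operatorname{int}\hat Z$. The *search region* is

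$$S:=\operatorname{int}\hat Z\setminus(\mathcal N+\mathbb R^m_+).$$

Along with $\mathcal N$, the algorithm maintains a finite list $\mathcal U\subseteq\hat Z$ of *local upper bounds*. By their definition [8, Definition 3.2(i),(ii)],

$$S=\{z\in\operatorname{int}\hat Z\mid z<p\text{ for some }p\in\mathcal U\}. \tag{2}$$

In [8] the lists $\mathcal N$ and $\mathcal U$ are called $\mathcal L_{PNS}$ and $\mathcal L_{LUB}$.

**Lemma 3.1.** *Let $y\in f(M)$.*

(i) *An update with $y$ replaces $S$ by $S\setminus(\{y\}+\mathbb R^m_+)$.*

(ii) *If $y\le z<p$ for some $p\in\mathcal U$, then $z\in S$.*

(iii) *If no $q\in\mathcal N$ satisfies $q<y$, then $y-se\in S$ for all sufficiently small $s>0$.*

*Proof.* (i) In both cases of the update, $\mathcal N+\mathbb R^m_+$ becomes $(\mathcal N\cup\{y\})+\mathbb R^m_+$.

(ii) From $y\in\operatorname{int}\hat Z$ and $p\in\hat Z$ we get $z\in\operatorname{int}\hat Z$, so (2) applies.

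(iii) For small $s>0$ we have $y-se\in\operatorname{int}\hat Z$, and $q\le y-se$ would imply $q<y$. ∎

*Remark* 3.2. A finite list satisfying (2) is easy to maintain [6]. Start with the upper corner of $\hat Z$. In an update with $q$, replace each $p>q$ by the $m$ points obtained by lowering one coordinate $p_j$ to $q_j$. This preserves (2), because $q\not\le z$ means that $z_j<q_j$ for some $j$. Deleting a point that lies below another point of the list also preserves (2).

### 3.2. The discarding tests

For a box $X\subseteq X^0$ and $p\in\mathcal U$, let $t(p,X)$ be the minimal value of the convex problem

$$\min_{x,t}\ t\quad\text{s.t.}\quad x\in M\cap X,\quad f^X(x)\le p+te, \tag{$P_{p,X}$}$$

with $t(p,X)=+\infty$ if $M\cap X=\emptyset$.

A *scan* of $X$ runs through $\mathcal U$ while keeping a polyhedron that contains $f^X(M\cap X)+\mathbb R^m_+$. If $p$ lies outside the polyhedron, it is skipped. Otherwise $(P_{p,X})$ is solved, and the polyhedron may be refined by a supporting hyperplane. The particular choice of these outer approximations plays no role below.

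The following tests are Algorithms 2 and 3 of [8]. Both return *discard* at once if $M\cap X=\emptyset$.

**Test 1.** For $j=1,\dots,m$, compute a minimizer $x^j$ of $f^X_j$ on $M\cap X$ and update $\mathcal N$ and $\mathcal U$ with $f(x^j)$. Then scan $X$. Return *split* as soon as a value $t(p,X)<-\varepsilon/2$ occurs. If the scan ends without this, return *keep* if some value $t(p,X)\le0$ occurred, and *discard* otherwise.

**Test 2.** Scan $X$ without any update. Whenever the computed minimal solution $(x,t)$ of $(P_{p,X})$ has $t\le0$, put $x$ into a list $\mathcal X$, which starts empty. Return *discard* if $\mathcal X=\emptyset$, and return $\mathcal X$ otherwise.

To each test of $X$ we assign the number

$$\tau(X):=\min_{p\in\mathcal U}t(p,X),$$

where $\mathcal U$ is the list used in the scan. By the definition of $(P_{p,X})$, for every $s\in\mathbb R$,

$$\tau(X)<-s\iff f^X(x)+se<p\ \text{ for some }x\in M\cap X,\ p\in\mathcal U. \tag{3}$$

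**Lemma 3.3.** *Test 1 returns split if and only if $\tau(X)<-\varepsilon/2$. Either test returns discard if and only if $\tau(X)>0$.*

*Proof.* If $t(p,X)\le0$, then $p\in f^X(M\cap X)+\mathbb R^m_+$, so $p$ is not skipped. Hence a scan either stops at a value below $-\varepsilon/2$ or computes all nonpositive values. The verdicts depend on these values only. ∎

### 3.3. The complete algorithm

To *bisect* a box means to halve it across a longest edge. The following is Algorithm 4 of [8]. Boxes may be taken from the lists in any order.

**Algorithm 1.** Input: (MOP) and $\varepsilon,\delta>0$. Set $\mathcal L_W=\{X^0\}$, and let $\mathcal L_{S,1},\mathcal L_{S,2},\mathcal L_{S,3},\mathcal A$ be empty.

1. While $\mathcal L_W\neq\emptyset$, remove a box from it, bisect the box, and apply Test 1 to each half. A half goes to $\mathcal L_W$ on *split* and to $\mathcal L_{S,1}$ on *keep*.
2. Apply Test 2 to each box of $\mathcal L_{S,1}$, and move the boxes that are not discarded to $\mathcal L_{S,2}$.
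3. While $\mathcal L_{S,2}\ne\emptyset$, remove a box $X$ from it and apply Test 2. Unless $X$ is discarded, do the following.
   - If $\omega(X)\le\delta$, *accept* each $x\in\mathcal X$ for which
   $$f(x)\le p\ \text{ for some }p\in\mathcal U\qquad\text{or}\qquad\alpha\,\omega(X)^2<\varepsilon. \tag{4}$$
   - If some point was accepted, add the accepted points to $\mathcal A$ and store $X$ in $\mathcal L_{S,3}$. Otherwise bisect $X$ and put both halves into $\mathcal L_{S,2}$.
4. Add $\{x\in M\mid f(x)\in\mathcal N\}$ to $\mathcal A$ and return $\mathcal A$.

Only step 1 changes $\mathcal N$, $\mathcal U$, and $S$. We call their values after this step *final*.

## 4. Convergence results

Correctness will follow from one estimate, which links a test to all later search regions.

**Lemma 4.1.** *Consider a test of a box $X$, and let $x\in M\cap X$ and $s\in\mathbb R$. If $f(x)+se$ belongs to $S$ during the scan or at any later time, then $\tau(X)<-s$ in this test.*

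*Proof.* By Lemma 3.1(i) the search region only shrinks, so $f(x)+se\in S$ during the scan. By (1) and (2), the list used in the scan contains a point $p$ with $f^X(x)+se\le f(x)+se<p$. Now apply (3). ∎

### 4.1. Termination

**Theorem 4.2.** *For (MOP) and all $\varepsilon,\delta>0$, Algorithm 1 terminates.*

*Proof.* As $f$ is uniformly continuous on $X^0$, there is an $\eta\in(0,\delta]$ with $\alpha\eta^2<\varepsilon$ such that $f(x')\le f(x)+\frac38\varepsilon e$ for all $x,x'\in X^0$ with $\|x-x'\|\le\eta$. Let $X$ be a box with $\omega(X)\le\eta$.

Suppose Test 1 returns *split* for $X$. By Lemma 3.3 and (3), there are $x\in M\cap X$ and $p\in\mathcal U$ with $f^X(x)+\frac\varepsilon2e<p$. Using (1), the point $x^1\in M\cap X$ computed in this test satisfies

$$f(x^1)\le f(x)+\tfrac38\varepsilon e\le f^X(x)+\tfrac\varepsilon2e<p.$$

So $f(x^1)\in S$ by Lemma 3.1(ii). This is impossible, since the update with $f(x^1)$ has just removed that point from $S$.

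Step 3 does not bisect $X$ either. Indeed, $X$ is discarded, or else $\mathcal X\neq\emptyset$ and all of its points are accepted by the second condition in (4).

Hence, apart from the initial bisection of $X^0$, only boxes of width greater than $\eta$ are bisected. Any $n$ successive bisections reduce the longest edge to at most half its length. The binary tree of generated boxes therefore has bounded depth and is finite. Each box is tested at most once in each of steps 1–3. ∎

### 4.2. Correctness

**Theorem 4.3.** *Let $\mathcal A$ be the output of Algorithm 1 for (MOP) and $\varepsilon,\delta>0$.*

(i) *There are no $\bar x\in\mathcal A$ and $x\in M$ with $f(x)\le f(\bar x)-\frac58\varepsilon e$.*

(ii) *Every weakly efficient point lies in a box of $\mathcal L_{S,3}$ and is at distance at most $\delta$ from a point of $\mathcal A$.*

*In particular, $\mathcal A$ is an $(\varepsilon,\delta)$-efficient set of (MOP).*

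*Proof.* Let $\mathcal N$, $\mathcal U$, and $S$ have their final values. To *follow* a point $x\in M$ means to start at $X^0$ and, at each bisection, pass to a half containing $x$. By Theorem 4.2 this process is finite.

(i) We first show that

$$f(x)+\tfrac\varepsilon2e\not<p\qquad\text{for all }x\in M,\ p\in\mathcal U. \tag{5}$$

Following $x$ through step 1 leads to a box $X\ni x$ that Test 1 did not split. In that test $\tau(X)\ge-\varepsilon/2$ by Lemma 3.3. Lemma 4.1 gives $f(x)+\frac\varepsilon2e\notin S$, and Lemma 3.1(ii) gives (5).

Next, every $\bar x\in\mathcal A$ satisfies

$$f(\bar x)-\tfrac\varepsilon8e<p\qquad\text{for some }p\in\mathcal U. \tag{6}$$

This is clear if $\bar x$ was accepted by the first condition in (4). If it was accepted by the second, then $f^X(\bar x)\le p$ for some $p\in\mathcal U$ because $\bar x\in\mathcal X$, and (6) follows from (1). If $\bar x$ was added in step 4, then $f(\bar x)\in\mathcal N$, so no member of $\mathcal N$ dominates it. Lemma 3.1(iii) with some $s\le\varepsilon/8$ and (2) then give (6).

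Now $f(x)\le f(\bar x)-\frac58\varepsilon e$ would imply $f(x)+\frac\varepsilon2e\le f(\bar x)-\frac\varepsilon8e<p$, contrary to (5).

(ii) Let $x^*$ be weakly efficient. Since $\mathcal N\subseteq f(M)$, Lemma 3.1(iii) shows that $f(x^*)-se\in S$ for all small $s>0$. By Lemma 4.1, every test of a box $X\ni x^*$ has $\tau(X)<s$ for all these $s$, and hence $\tau(X)\le0$. By Lemma 3.3, no such box is discarded.

Following $x^*$ through steps 1–3 therefore ends in a box of $\mathcal L_{S,3}$. This box has width at most $\delta$ and contains a point of $\mathcal A$. ∎

Theorems 4.2 and 4.3 contain the main result of [8]. The enclosure of the nondominated set in [8, Theorem 4.8], which is an intermediate step there, is now a by-product.

**Corollary 4.4.** *Let $\mathcal U$ be the final list of local upper bounds. For every weakly efficient point $x^*$ of (MOP),*

$$f(x^*)\in(\mathcal U-\mathbb R^m_+)\setminus\bigl(\mathcal U-\{\tfrac\varepsilon2e\}-\operatorname{int}\mathbb R^m_+\bigr).$$

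*Proof.* By Lemma 3.1(iii) and (2), for each small $s>0$ there is a $p\in\mathcal U$ with $f(x^*)-se<p$. As $\mathcal U$ is finite, letting $s\downarrow0$ gives $f(x^*)\le p$ for some $p\in\mathcal U$. The second set is excluded by (5). ∎

## 5. Conclusions

We have proved termination and correctness of the algorithm of Niebling and Eichfelder, including its version with convex constraints, from the gap estimate (1), the representation (2), and uniform continuity. Three parts of the original argument are no longer needed.

- **Structure of local upper bounds.** The proof in [8] uses their maximality, their coordinatewise relation to $\mathcal N$, and their behavior under updates [8, Lemmas 3.3, 3.4, 4.5, and 4.6]. Lemma 4.1 needs only (2) and the fact that $S$ shrinks.
- **External stability.** In [8], the nondominated points are enclosed first, and external stability then extends the lower bound to all feasible points. We obtain (5) for all feasible points directly, because the boxes not split in step 1, including the discarded ones, cover $M$.
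- **Position of the ideal point.** The Lipschitz estimate and the case distinction in [8, Lemmas 2.3 and 4.1] reduce to one chain of inequalities in Theorem 4.2.

Smoothness and convexity are used only to construct the underestimators and cuts and to make the subproblems tractable. Like the original theorem, our results concern exact solutions of these subproblems and do not account for rounding errors.

## References

[1] H. Benson, *An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem*, J. Global Optim., 13 (1998), pp. 1–24.

[2] G. Eichfelder and D. Hoff, *Enclosures and local lower and upper bound sets in multiobjective optimization*, preprint, arXiv:2612.37315, 2026.

[3] G. Eichfelder, P. Kirst, L. Meng, and O. Stein, *A general branch-and-bound framework for continuous global multiobjective optimization*, J. Global Optim., 80 (2021), pp. 195–227.

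[4] G. Eichfelder and L. Warnow, *An approximation algorithm for multi-objective optimization problems using a box-coverage*, J. Global Optim., 83 (2022), pp. 329–357.

[5] J. Fernández and B. Tóth, *Obtaining the efficient set of nonlinear biobjective optimization problems via interval branch-and-bound methods*, Comput. Optim. Appl., 42 (2009), pp. 393–419.

[6] K. Klamroth, R. Lacour, and D. Vanderpooten, *On the representation of the search region in multi-objective optimization*, European J. Oper. Res., 245 (2015), pp. 767–778.

[7] C. Maranas and C. A. Floudas, *Global minimum potential energy conformations of small molecules*, J. Global Optim., 4 (1994), pp. 135–170.

[8] J. Niebling and G. Eichfelder, *A branch-and-bound-based algorithm for nonconvex multiobjective optimization*, SIAM J. Optim., 29 (2019), pp. 794–821.

[9] L. Warnow, *A common quality theory for approximations of the nondominated set in multi-objective optimization*, preprint, arXiv:2612.38840, 2026.

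[10] W. Wu and X. Yang, *Reference-point-based branch and bound algorithm for multiobjective optimization*, preprint, arXiv:2302.13470, 2023.
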